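# Optimal rates for estimating integrated covariances when trading may slow down after jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating the integrated covariance of two Itô semimartingales with bounded characteristics and jump activity at most $\beta<2$. The processes are observed nonsynchronously, at stopping times which may react to the jumps. The noise has an endogenous part with bounded coefficients and a conditionally centered part with bounded fourth moments. Suppose that there are $O(n)$ refresh times, that the expected sum of their squared durations is $O(1/n)$, and that no gap exceeds $n^{-\xi}$, where $1/2<\xi<1$. Then the rate is
$$n^{-1/4}+\big(n^{-1/(4-\beta)}\wedge n^{1/2-\xi}\log n\big)^{1-\beta/2}.$$
Hence jumps of finite variation can cost a power of $n$. For $\beta>0$, the rate $n^{-1/4}$ is attainable if and only if $\beta<2-1/(2\xi-1)$, which is the restriction in Koike's theory of the pre-averaged truncated Hayashi–Yoshida estimator. The critical index returns to $1$ for strongly predictable sampling times. It equals $2-1/\xi$ if the endogenous noise is absent and $\xi>5/6$.

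*Keywords*: Endogenous noise; Endogenous sampling; Integrated covariance; Jumps; Minimax lower bound; Nonsynchronous observations.

## 1 Introduction

Separating the diffusive co-movement of two prices from their common jumps is a basic task in the analysis of high-frequency data. For Itô semimartingales $Z^1$ and $Z^2$, it amounts to estimating the first term of
$$[Z^1,Z^2]_1=\mathrm{IC}+\sum_{t\le1}\Delta Z^1_t\Delta Z^2_t,\qquad \mathrm{IC}=\langle Z^{1,c},Z^{2,c}\rangle_1 .$$
The difficulty depends on the activity index $\beta$ of the jumps, and the familiar dividing line is $\beta=1$.

For equidistant data without noise, Jacod and Reiß [10] showed that the threshold estimator of Mancini [14] has the uniform rate $n^{-1/2}$ when $\beta<1$. For $\beta>1$ they proved the lower bound $(n\log n)^{-(1-\beta/2)}$. Liu [13] recently raised it to $n^{-(1-\beta/2)}$ over the class of all semimartingales with bounded characteristics, and Papagiannouli [16] treated covariances of Lévy processes. These bounds concern jumps of infinite variation. For endogenous sampling times there are limit theorems under further conditions on the sampling scheme; see [5, 12, 17] for example. We know of no lower bound which reflects a dependence of the sampling times on the jumps.

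Koike [11] combined thresholding with the pre-averaged Hayashi–Yoshida estimator [3, 8]. His model allows nonsynchronous stopping times, endogenous noise and jumps. When the gaps between observations are of order at most $n^{-\xi}$, he obtains the rate $n^{-1/4}$ under the restriction
$$\beta<2-\frac1{2\xi-1}.\tag{1.1}$$
This is stronger than $\beta<1$. It arises because the threshold has to dominate the diffusive fluctuation over the longest pre-averaging window, so it may look like a feature of the method.

We show that, for general stopping times, (1.1) is a limit on all estimators. Under uniform versions of the boundedness and duration conditions of [11], we find the minimax rate, including its logarithmic factor. We also identify the assumptions responsible for the loss. For $\xi>5/6$, which covers the range $\xi>9/10$ of [11], the rate $n^{-1/4}$ is attainable below the following index and unattainable above it.

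| Sampling times | Noise | Critical index |
|---|---|---|
| stopping times | may be endogenous | $2-1/(2\xi-1)$ |
| stopping times | conditionally centered | $2-1/\xi$ |
| strongly predictable | may be endogenous | $1$ |

In the first line, bounding any fixed higher moment of the durations still leaves the critical index below $1$.

The mechanism is a short lull in trading after a jump. Jumps cannot be concentrated in lulls fixed in advance, because their intensity is bounded. Lulls, however, can follow the jumps. Inside a lull, the endogenous noise turns the jump into a linear drift, and the innovation theorem of filtering [6] turns this drift into additional volatility. We obtain a jump model and a continuous model which produce identical data with probability tending to one.

The empirical confusion between volatility bursts and jumps at coarse frequencies was emphasized in [4]. Liu [13] also matches a continuous and a discontinuous model exactly, by a different construction on a regular grid.

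Section 2 describes the model and reviews the results of [11]. Section 3 contains the estimator and the main theorems, and Section 4 discusses related topics. The proofs are given in the Appendix.

## 2 The setting and a brief review

We write $|\cdot|$ for the largest absolute entry of a vector or matrix. A *model* consists of a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),P)$ and the following objects, all of which may depend on $n$.

- A two-dimensional Itô semimartingale $Z$ with differential characteristics $(b,c,F)$, relative to the truncation function $x1_{\{|x|\le1\}}$.
- A two-dimensional continuous Itô semimartingale $\underline X$ with differential characteristics $(\underline b,\underline c)$.
- Stopping times $0=S^l_0<S^l_1<\cdots\uparrow\infty$ for $l=1,2$. We put $S^l_{-1}=0$.
- Two-dimensional variables $(\zeta_t)$ on an extension of the basis. Given $\mathcal F$, they are independent and centered, with laws given by an optional kernel $Q_t$.

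As in [11], we observe the times $S^l_i\le1$ and the values
$$\mathsf Z^l_{S^l_i}=Z^l_{S^l_i}+\sqrt n\,\big(\underline X^l_{S^l_i}-\underline X^l_{S^l_{i-1}}\big)+\zeta^l_{S^l_i}.\tag{2.1}$$
The middle term is the endogenous noise. The target is $\mathrm{IC}=\int_0^1c^{12}_t\,dt$.

The refresh times [1] and their durations are defined by $R_0=0$, $\Gamma_0=0$ and
$$\widehat S^l_j=\min\{S^l_i:S^l_i>R_{j-1}\},\qquad R_j=\widehat S^1_j\vee\widehat S^2_j,\qquad\Gamma_j=R_j-R_{j-1}.$$

Throughout the paper we fix $\beta\in[0,2)$, $\xi\in(1/2,1)$, $q\ge1$ and $L\ge4$. We use the following conditions.

**[B]** The processes $|b|$, $|c|$, $|\underline b|$, $|\underline c|$, $\int(|x|^\beta\wedge1)F_t(dx)$ and $\int|y|^4Q_t(dy)$ are bounded by $L$.

**[S]** We have $\#\{j\ge1:R_j\le2\}\le Ln$ and $S^l_i-S^l_{i-1}\le n^{-\xi}$ for all $i,l$. Moreover,
$$E\sum_{j:R_j\le2}\Gamma_j^{1+q}\le Ln^{-q}.$$

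**[P]** Every $S^l_i$ is a stopping time of the delayed filtration $(\mathcal F_{(t-8n^{1/2-\xi})_+})_{t\ge0}$.

Let $\mathcal P_n$ be the class of models satisfying [B] and [S]. We consider three subclasses: $\mathcal P_n^{\rm sp}$, where [P] holds; $\mathcal P_n^{\rm ex}$, where $\underline X=0$; and $\mathcal P^0_n$, where $\underline X=0$ and $\zeta=0$. The minimax risk of a class $\mathcal Q$ is
$$\mathcal R(\mathcal Q)=\inf_T\sup_{\mathcal Q}E|T-\mathrm{IC}|,$$
where $T$ runs over the measurable functions of the data. The relations $\lesssim$ and $\asymp$ are understood for large $n$, with constants independent of $n$ and of the model.

For $q=1$, conditions [B] and [S] are uniform counterparts of [C1], [C2], [K$_\beta$], [N$^\flat_4$], [A6] and (2.3) in [11], where our $\xi$ is denoted by $\xi'$. For large $n$, [P] is implied by the strong predictability condition [A2] of [11], a notion which goes back to [9].

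Theorem 3.4 of [11] concerns fixed processes, $\xi>9/10$ and noise with $r$ moments. It bounds the effect of the jumps and of the truncation by
$$o_p(n^{-1/4})+O_p\big((n^{-1/2}/\rho_n)^{(r-2)/2}\big)+o_p(\rho_n^{1-\beta/2}),\tag{2.2}$$
where the squared threshold $\rho_n$ must be of larger order than $n^{1/2-\xi}\log n$. Strong predictability is not among the stated hypotheses of that theorem, although its proof uses it. Theorem 3.6 of [11] is a central limit theorem under (1.1), strong predictability and further regularity conditions.

## 3 Main results

We first construct the estimator. We divide time into blocks $(\tau_{k-1},\tau_k]$, with $\tau_0=0$, and form a weighted average $\overline{\mathsf Z}^l_k$ of observations of $Z^l$ in each block. There are three schemes.

- **Scheme I** (general noise). Put $m=\lceil\sqrt n\rceil$ and $\tau_k=R_{k(m+1)}$. Average the 2nd to $(m+1)$th observations of $Z^l$ in the block with equal weights.
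- **Scheme II** ($\underline X=0$). Put $u_j=n^{-1/2}+\sqrt{\Gamma_{j-1}}$ and $j_0=0$. Let $j_k$ be the first index with $\sum_{j_{k-1}<j\le j_k}u_j\ge1$, and put $\tau_k=R_{j_k}$. Give the observation at $\widehat S^l_j$ the weight $u_j$, reducing the last weight of the block so that the total is one.
- **Scheme III** (no noise). Put $\tau_k=R_k$ and use the single observation at $\widehat S^l_k$.

Two scales are attached to each scheme:

| | I | II | III |
|---|---|---|---|
| $\delta$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1}$ |
| $\bar v$ | $n^{1/2-\xi}$ | $n^{-\xi/2}$ | $n^{-\xi}$ |

We set $h_0=0$, $h_k=\tau_k-\tau_{k-1}$, $v_k=\delta+h_{k-1}+h_k$ and $k^*=\max\{k:\tau_k\le1\}$.

**Definition 3.1.** For thresholds $a_k>0$, let
$$\widehat{\mathrm{IC}}=\sum_{k=3}^{k^*-1}D^1_kD^2_k1_{\{|D_k|\le a_k\}},\qquad D_k=\big(\overline{\mathsf Z}^1_k-\overline{\mathsf Z}^1_{k-1},\ \overline{\mathsf Z}^2_{k+1}-\overline{\mathsf Z}^2_{k-2}\big).$$

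This is a block version of the estimator of [11]. Without truncation, it applies the lag-one correction of Zhou [18] to non-overlapping averages; see [15] for a related construction. With a large constant $A$, we use one of the thresholds
$$\text{(a) }a_k=\delta^{q/(2+2q-\beta)},\qquad\text{(b) }a_k=A\sqrt{\bar v\log n},\qquad\text{(c) }a_k=A\sqrt{(v_{k-2}+\dots+v_{k+1})\log n}.$$

### 3.1 General stopping times

**Theorem 3.1.** *We have*
$$\mathcal R(\mathcal P_n)\asymp n^{-1/4}+\varrho_n^{1-\beta/2},\qquad\varrho_n=n^{-q/(2+2q-\beta)}\wedge n^{1/2-\xi}\log n .$$
*The rate is attained by Scheme I, with threshold* (a) *or* (b) *according as the first or the second term in the minimum is smaller.*

The upper bounds of all our theorems are proved in Appendix A. The lower bound of Theorem 3.1 is proved in Appendix B. Comparing exponents gives the following result.

**Corollary 3.1.** *We have $\mathcal R(\mathcal P_n)\lesssim n^{-1/4}$ if and only if*
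$$\beta\le\frac{2q-2}{2q-1}\qquad\text{or}\qquad\beta<2-\frac1{2\xi-1}.$$

Both bounds are smaller than one. For $q=1$ and $\beta>0$, the criterion is exactly (1.1). If $q=1$ and $\xi\le3/4$, every positive activity index costs a power of $n$.

**Remark 3.1.** Let $q=1$. If $\xi>\frac12+\frac1{4-\beta}$, then $\varrho_n=n^{1/2-\xi}\log n$ for large $n$. This is precisely the lower limit imposed on $\rho_n$ in (2.2), and the case includes all $\beta\le3/2$ when $\xi>9/10$. If $\xi<\frac12+\frac1{4-\beta}$, a smaller threshold improves the jump term in (2.2) by a power of $n$.

### 3.2 Strongly predictable times

If the sampling times cannot react quickly, the size of the largest gap no longer affects the rate.

**Theorem 3.2.** *We have*
$$\mathcal R(\mathcal P^{\rm sp}_n)\asymp n^{-1/4}+(n^{-1/2}\log n)^{1-\beta/2}.$$
*The rate is attained by Scheme I with threshold* (c)*. In particular, it is $n^{-1/4}$ if and only if $\beta<1$.*

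See Appendix B for the lower bound. Thus, under strong predictability and as far as the rate is concerned, (1.1) can be relaxed to $\beta<1$ and no further.

### 3.3 Conditionally centered noise

In (2.1) the endogenous noise becomes larger when trading is slow. The next result shows that finite variation jumps can remain costly without this effect.

**Theorem 3.3.** (i) *Scheme II with threshold* (b) *gives*
$$\mathcal R(\mathcal P_n^{\rm ex})\lesssim n^{-1/4}+(n^{-\xi/2}\log n)^{1-\beta/2}.$$

(ii) *Suppose that*
$$3\xi\beta\le4\xi-8q(1-\xi).\tag{3.1}$$
*Then, for every $\varepsilon>0$,*
$$\mathcal R(\mathcal P_n^{\rm ex})\gtrsim n^{-1/4}+n^{-\varepsilon}(n^{-\xi/2})^{1-\beta/2}.$$
*This holds even if the noise of each asset is i.i.d. standard normal and independent of $\mathcal F$.*

Part (ii) is proved in Appendix C. Inequality (3.1) holds strictly at $\beta=2-1/\xi$ exactly when $\xi>(8q-3)/(8q-2)$. Since the classes increase with $\beta$, we obtain the following.

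**Corollary 3.2.** *Suppose that $\xi>(8q-3)/(8q-2)$, which for $q=1$ means $\xi>5/6$. Then $n^{1/4}\mathcal R(\mathcal P_n^{\rm ex})$ is bounded if $\beta<2-1/\xi$, and grows at least like a positive power of $n$ if $\beta>2-1/\xi$.*

## 4 Some related topics

### 4.1 Observations without noise

The same arguments solve the noise-free problem. Its lower bound is also proved in Appendix B.

**Theorem 4.1.** *We have*
$$\mathcal R(\mathcal P^0_n)\asymp n^{-1/2}+\big(n^{-2q/(2+2q-\beta)}\wedge n^{-\xi}\log n\big)^{1-\beta/2}.$$
*The rate is attained by Scheme III with the better of thresholds* (a) *and* (b)*. It is $n^{-1/2}$ if and only if $\beta\le(2q-2)/(2q-1)$ or $\beta<2-1/\xi$.*

Hence the uniform rate $n^{-1/2}$, proved in [10] for all $\beta<1$ on a regular grid, does not extend to all stopping times satisfying [S].

### 4.2 Estimation of the co-jumps

**Proposition 4.1.** *Let $\beta>0$. The minimax risk for estimating $\sum_{t\le1}\Delta Z^1_t\Delta Z^2_t$ over $\mathcal P_n$ is at least of order $\varrho_n^{1-\beta/2}$.*

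The proof is at the end of Appendix B.

### 4.3 Scope of the results

The least favourable models below have equal components and synchronous times. The rates therefore also hold for integrated variances, and nonsynchronicity has no further cost over these classes.

As in [10], the least favourable models depend on $n$. Our lower bounds concern uniform rates and do not contradict limit theorems for a fixed process. We do not prove a central limit theorem for $\widehat{\mathrm{IC}}$. For $\mathcal P_n^{\rm ex}$, the factor $n^{-\varepsilon}$ in Theorem 3.3 and the general exponent outside (3.1) are left open.

# Appendix

## A Proof of the upper bounds

Write $E_0=E[\,\cdot\mid\mathcal F]$. In each scheme,
$$\overline{\mathsf Z}^l_k=\sum_iw_{k,i}\mathsf Z^l_{\sigma^l_{k,i}},$$
where the $\sigma^l_{k,i}$ are distinct observation times in the block. The weights are nonnegative and sum to one, and each weight is known at the corresponding time. We denote by $\sum'$ the sum over the $k\ge1$ with $\tau_{k-1}\le3/2$.

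**Lemma A.1.** *We have $v_k\lesssim\bar v$. The sum $\sum'$ has $O(1/\delta)$ terms, and $E\sum'v_k^{1+p}\lesssim\delta^p$ for $0\le p\le q$. In Schemes I and II we also have*
$$\sum_iw_{k,i}^2\lesssim v_k,\qquad E{\sum}'\sum_iw_{k,i}^4\lesssim n^{-1}.$$

*Proof.* A block contains at most $2n\delta$ refresh intervals, each of length at most $n^{-\xi}$. This gives $v_k\lesssim\bar v$ in Schemes I and III. In Scheme II we have $u_j\le1$ for large $n$. So the $u_j$ of a block sum to at most $2$, and its $\sqrt{\Gamma_j}$ sum to at most $3$. Hence $h_k\le3n^{-\xi/2}$. In particular, in every scheme the blocks in $\sum'$ end before time $2$.

The bound on the number of blocks is immediate in Schemes I and III. In Scheme II this number is at most $\sum_{j\ge1:R_j\le2}u_j\le L\sqrt n+\sqrt{2Ln}$.

Hölder's inequality and [S] give $E\sum'h_k^{1+q}\lesssim(n\delta)^qn^{-q}=\delta^q$, so $E\sum'v_k^{1+q}\lesssim\delta^q$. The case $p<q$ follows from $v_k\ge\delta$.

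The claims on the weights are clear in Scheme I. In Scheme II they follow from $u_j^2\le2(n^{-1}+\Gamma_{j-1})$ and $\Gamma_j^2\le n^{-2}+n^{q-1}\Gamma_j^{1+q}$. ∎

Fix a number $\alpha\in[\sqrt\delta,1]$ and put $r_n=\sqrt\delta+\alpha^{2-\beta}$. We decompose
$$Z=Z_0+M+J+B+G.$$
Here $M$ is the continuous martingale part, $J$ is the compensated sum of the jumps of size at most $\alpha$, and $G$ is the sum of the larger jumps. The remainder $B$ is absolutely continuous. By [B], for $p\ge2$,
$$|B'|\lesssim1\vee\alpha^{1-\beta},\qquad F_t(|x|>\alpha)\le L\alpha^{-\beta},\qquad\int_{|x|\le\alpha}|x|^pF_t(dx)\le L\alpha^{p-\beta}.\tag{A.1}$$

Split each weighted noise variable $\eta=w_{k,i}\zeta^l_{\sigma^l_{k,i}}$ as $\eta'+\eta''$, where
$$\eta'=\eta1_{\{|\eta|\le n^{-1/3}\}}-E_0\big[\eta1_{\{|\eta|\le n^{-1/3}\}}\big].$$
In Scheme I the average of the endogenous noise telescopes. It equals $\sqrt n/m\le1$ times the increment of $\underline X^l$ between two stopping times of the block.

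Put $e_k=\overline{\mathsf Z}_k-Z_{\tau_{k-1}}$ and $f_k=Z_{\tau_k}-\overline{\mathsf Z}_k$. Then
$$D^1_k=f^1_{k-1}+e^1_k,\qquad D^2_k=f^2_{k-2}+(e^2_{k-1}+f^2_{k-1})+(e^2_k+f^2_k)+e^2_{k+1}.\tag{A.2}$$
The contributions of $Z^l$ to $e^l_k$ and $f^l_k$ are the integrals of $g$ and $1-g$ against $dZ^l$ over the block, where
$$g_t=1-\sum_iw_{k,i}1_{\{\sigma^l_{k,i}<t\}}.$$
This process is predictable with values in $[0,1]$. The noise average enters $e_k$ and $f_k$ with opposite signs.

By linearity we split $(e_k,f_k,D_k)$ into four parts, marked by the superscripts $(1),\dots,(4)$. They come from:

1. $M$, the martingale part of $\underline X$, and the variables $\eta'$;
2. $J$ and the variables $\eta''$;
3. $B$ and the drift of $\underline X$;
4. $G$.

Let $s^{(i)}_k=|e_k^{(i)}|+|f_k^{(i)}|$, so that $|D^{(i)}_k|\le\sum_{j=k-2}^{k+1}s_j^{(i)}$.

Let $\mathcal G_k$ be generated by $\mathcal F_{\tau_k}$ and the variables $\zeta$ used in the first $k$ blocks. The law of these variables given $\mathcal F$ is $\mathcal F_{\tau_k}$-measurable. Hence conditioning an $\mathcal F$-measurable variable on $\mathcal G_k$ or on $\mathcal F_{\tau_k}$ gives the same result. It follows that $(e^{(i)}_k,f^{(i)}_k)$ is a $(\mathcal G_k)$-martingale difference sequence for $i=1,2$.

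**Lemma A.2.** *For $0\le p\le q$,*
$$E{\sum}'(s^{(1)}_k)^{2+2p}\lesssim\delta^p,\qquad E{\sum}'(s_k^{(2)})^2\lesssim r_n,\qquad E{\sum}'\big\{(s^{(2)}_k)^4+(s_k^{(3)})^2\big\}\lesssim r_n^2.\tag{A.3}$$
*Moreover, there is a constant $A_0$ such that, for every $\mathcal F_{\tau_{k-1}}$-measurable $V\ge v_k$,*
$$P\big(s_k^{(1)}>A_0\sqrt{V\log n}\big)\lesssim n^{-2}.\tag{A.4}$$

*Proof.* The continuous martingales in part 1 have quadratic variation at most $Lh_k$. Given $\mathcal F$, the variables $\eta'$ of one asset in block $k$ are independent, centered and bounded by $2n^{-1/3}$. Their total variance is $O(v_k)$, and $v_k\ge n^{-1/2}$ whenever noise is present.

The Burkholder–Davis–Gundy and Rosenthal inequalities therefore bound the first expression in (A.3) by a multiple of $E\sum'v_k^{1+p}$, and Lemma A.1 applies. The exponential inequality for continuous martingales and Bernstein's inequality give (A.4).

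For $J$, the isometry, Kunita's inequality and (A.1) bound the sums of second and fourth moments by multiples of $\alpha^{2-\beta}$ and $\delta+\alpha^{4-\beta}$ respectively. For the noise in part 2, we have $E_0(\eta'')^2\le Ln^{2/3}w_{k,i}^4$. So its second moments sum to $O(n^{-1/3})=O(\sqrt\delta)$. Its conditional fourth moment in block $k$ is $O(v_k^2)$.

Finally, $E\sum'(s_k^{(3)})^2\lesssim(1\vee\alpha^{1-\beta})^2\delta\le r_n^2$, because $\sqrt\delta\le\alpha$. ∎

**Lemma A.3.** *For any thresholds, $E|\widehat{\mathrm{IC}}-\mathrm{IC}|\lesssim r_n+\mathbb I+\mathbb{II}$, where*
$$\mathbb I=E\sum_{k=3}^{k^*-1}a_k^21_{\{D^{(4)}_k\ne0\}},\qquad\mathbb{II}=E\sum_{k=3}^{k^*-1}\sum_{j=k-2}^{k+1}(s_j^{(1)})^21_{\{s_j^{(1)}>a_k/8\}}.$$

*Proof.* *Step 1: the martingale parts.* In this step, $e_k$, $f_k$ and $D_k$ denote the sums of parts 1 and 2. Put $s_k=s_k^{(1)}+s_k^{(2)}$. Since $q\ge1$, (A.3) gives $E\sum's_k^4\lesssim r_n^2$. The sum $U_k=e_k+f_k$ is the increment of $M+J$ over block $k$.

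By (A.2), the product $D_k^1D_k^2$ has eight terms. In six of them the two factors belong to different blocks. Each of these six forms a martingale difference sequence, indexed by the later block. By Doob's inequality, its sum up to $k^*-1$ is $O(r_n)$ in $L^2$.

The other two terms are $f^1_{k-1}U^2_{k-1}+e^1_kU^2_k$. Their sum differs from $\sum_{k\le k^*}U^1_kU^2_k$ by $O(\max_{k\le k^*}s_k^2)$, which is also $O(r_n)$ in $L^2$.

Subtracting from $U^1_kU^2_k$ the block increment of $\langle M^1+J^1,M^2+J^2\rangle$ gives martingale differences whose second moments sum to $O(r_n^2)$. At time $\tau_{k^*}$, this bracket equals
$$\mathrm{IC}+O(h_{k^*+1})+O(\alpha^{2-\beta}),$$
and $Eh_{k^*+1}\le(E\sum'v_k^2)^{1/2}\lesssim\sqrt\delta$. Hence
$$E\Big|\sum_{k=3}^{k^*-1}D^1_kD^2_k-\mathrm{IC}\Big|\lesssim r_n .$$

*Step 2: the drift.* By the Schwarz inequality and (A.3), adding part 3 changes this sum by $O(r_n)$ in $L^1$.

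*Step 3: the truncation.* Let $\Phi_a(x)=x^1x^21_{\{|x|\le a\}}$. For $x,y,y'\in\mathbb R^2$ we have
$$|\Phi_a(x+y+y')-\Phi_a(x+y)|\le2a^21_{\{y'\ne0\}}$$
and
$$|\Phi_a(x+y)-(x^1+y^1)(x^2+y^2)|\le|x+y|^21_{\{|x+y|>a\}}\le4|x|^21_{\{|x|>a/2\}}+4|y|^2 .$$
Apply these with $x=D_k^{(1)}$, $y=D_k^{(2)}+D_k^{(3)}$ and $y'=D_k^{(4)}$. By (A.3), the terms $|y|^2$ contribute $O(r_n)$. The others are bounded by multiples of $\mathbb I$ and $\mathbb{II}$. ∎

**Proof of the upper bounds in Theorems 3.1–3.3 and 4.1.** For thresholds (a) and (b), take $\alpha=a_k$, which lies in $[\sqrt\delta,1]$ for large $n$. Each jump of $G$ affects at most four of the $D_k$, so (A.1) gives $\mathbb I\lesssim\alpha^{2-\beta}$.

For (a), the case $p=q$ of (A.3) gives $\mathbb{II}\lesssim\alpha^{-2q}\delta^q=\alpha^{2-\beta}$. For (b), apply (A.4) with $V$ a constant multiple of $\bar v$. If $A$ is large, the Schwarz inequality gives
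$$\mathbb{II}\lesssim\Big(E{\sum}'(s^{(1)}_k)^4\Big)^{1/2}(\delta^{-1}n^{-2})^{1/2}\lesssim n^{-1}.\tag{A.5}$$
In both cases the risk is $O(\sqrt\delta+\alpha^{2-\beta})$. This proves the upper bounds in Theorems 3.1, 3.3 and 4.1.

For (c), take $\alpha=\sqrt{\delta\log n}$ and put $V_k=v_{k-2}+\dots+v_{k+1}$. In Scheme I we have $\tau_{k+1}-\tau_{k-3}\le8n^{1/2-\xi}$. By [P], each $\tau_j$ is $\mathcal F_{(\tau_j-8n^{1/2-\xi})_+}$-measurable. So $V_k$ is $\mathcal F_{\tau_{k-3}}$-measurable, and (A.5) holds again. Conditioning on $\mathcal F_{\tau_{k-3}}$ gives
$$\mathbb I\lesssim\alpha^{-\beta}\log n\;E\sum_{k:\tau_{k-3}\le1}V_k^2\lesssim\alpha^{-\beta}\delta\log n=\alpha^{2-\beta}.$$
This proves the upper bound in Theorem 3.2. ∎

## B Proof of the lower bounds in Theorems 3.1, 3.2 and 4.1

In this appendix and the next, the two assets have the same price, noise and sampling times. We describe one component.

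Consider first the observations $\sigma W_{i/n}+\zeta_{i/n}$, where $W$ is a Brownian motion and the noise is independent and standard normal. By Gloter and Jacod [7], this experiment is locally asymptotically normal at $\sigma=1$ with rate $n^{-1/4}$. This gives the term $n^{-1/4}$ in our lower bounds. Without noise, the normal scale model gives $n^{-1/2}$. These terms dominate when $\beta=0$, so from now on we assume $\beta>0$.

### B.1 The sampling times

Let $m,d\ge1$ be integers with $d\le n^{1-\xi}$, and put
$$\Delta=d/n,\qquad h=m\Delta,\qquad\Lambda=\frac1{hd^q},\qquad N=\lfloor\Lambda/4\rfloor .$$
Take a Poisson process of rate $\Lambda$ with i.i.d. symmetric marks, and an independent Brownian motion $W$.

Set $t_0=-h$. Let $T_j$ be the first Poisson point after $t_{j-1}+h$, and let $\theta_j$ be its mark. Let $t_j$ be the largest multiple of $1/n$ strictly below $T_j$. We call $(t_j,t_j+h]$ the $j$th *lull*. The sampling times are the points $t_j+i\Delta$ for $j\ge1$ and $1\le i\le m$, together with all nonnegative multiples of $1/n$ outside the lulls.

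The sequences $(t_j)$ and $(\theta_j)$ and the process $W$ are independent. Moreover, $t_j<T_j\le t_j+\Delta$.

**Lemma B.1.** *The sampling times are stopping times of the filtration of the Poisson process, and they satisfy* [S]*. If $\Lambda\to\infty$, then $P(t_N+h\le1)\to1$.*

*Proof.* Whether $i/n$ is a sampling time is determined by the Poisson points in $[0,i/n]$. There are at most $2n$ sampling times in $(0,2]$, and the gaps are at most $d/n\le n^{-\xi}$. Also,
$$E\sum_{j:R_j\le2}\Gamma_j^{1+q}\le2n^{-q}+2\Lambda m\Delta^{1+q}=4n^{-q}.$$
Finally, $t_N+h$ is at most $Nh\le1/4$ plus a sum of $N$ independent exponential variables of rate $\Lambda$. This sum tends to $1/4$ in probability. ∎

The lulls cover an expected proportion at most $\Lambda h=d^{-q}$ of $[0,1]$. So if $d\to\infty$, the sampling is equidistant outside a set of vanishing length.

### B.2 Two models with the same data

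**Proposition B.1.** *Let $m\le\lceil\sqrt n\rceil$ and $z\ge1$. Put $a=z\sqrt h$ and $p=a^{-\beta}hd^q$. Suppose that $a\to0$ and that one of the following holds for large $n$:*

(i) *$z=1$ and $p\le1$;*

(ii) *$z=(\varepsilon/10)\sqrt{\log n}$ and $p\le n^{-\varepsilon}$, for a fixed $\varepsilon\in(0,1]$.*

*Then, for large $n$, there are two models in $\mathcal P_n$ on one probability space, with the sampling times above, such that with probability tending to one their data coincide and their integrated covariances differ by at least $a^{2-\beta}/20$. The second model is continuous. If $m=1$, neither model has noise.*

*Proof.* Let the marks take the values $z,-z,0$ with probabilities $p/2,p/2,1-p$. Note that $\Lambda p=a^{-\beta}\to\infty$.

*Step 1: the jump model.* Use the filtration generated by $W$ and the marked Poisson process. Put
$$Z_t=W_t+\sqrt h\sum_j\theta_j1_{\{T_j\le t\}},\qquad\underline X_t=n^{-1/2}\int_0^t\gamma_s\,dW_s,\qquad\zeta=0 .$$
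Here $\gamma=m-i$ on the $i$th sampling interval of a lull, and $\gamma=m-1$ outside the lulls.

The time $t_j$ is not a stopping time, but $t_j+\Delta$ is. Since $\gamma=m-1$ on the first interval of each lull, $\gamma$ is predictable. Also $0\le\gamma\le\sqrt n$. Jumps have size $\pm a$ and intensity at most $\Lambda p$, so $\int|x|^\beta F_t(dx)\le1$. The model therefore belongs to $\mathcal P_n$, and $\mathrm{IC}=1$.

For $u\in[0,1]$, put
$$Y^j_u=h^{-1/2}(W_{t_j+uh}-W_{t_j})+\theta_ju,\qquad u_i=i/m .$$
We drop the index $j$ when the lull is fixed. Since $u_i+(m-i)/m=1$, the observation at $t_j+i\Delta$ equals $Z_{t_j}+\sqrt h\,O_i$, where
$$O_i=Y_{u_i}+(m-i)(Y_{u_i}-Y_{u_{i-1}}).\tag{B.1}$$
Moreover, $Z_{t_j+h}-Z_{t_j}=\sqrt h\,Y_1$. Thus the data see the jump only as the drift of $Y$.

*Step 2: the innovation representation.* Let $\hat\theta_u$ and $V_u$ be the conditional mean and variance of $\theta$ given $(Y_s)_{s\le u}$. By the innovation theorem [6],
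$$I_u=Y_u-\int_0^u\hat\theta_s\,ds$$
is a Brownian motion in the filtration of $Y$. The posterior law of $\theta$ is proportional to $e^{\theta Y_u-\theta^2u/2}$ times the prior. Itô's formula then gives $d\hat\theta_u=V_u\,dI_u$, with $\hat\theta_0=0$. Integration by parts yields
$$Y_t=\int_0^t\{1+(t-u)V_u\}\,dI_u .\tag{B.2}$$
Substituting this in (B.1), we obtain
$$O_i=\int_0^{u_i}\{1+(1-u)V_u\}\,dI_u+(m-i)\int_{u_{i-1}}^{u_i}\{1-(u-u_{i-1})V_u\}\,dI_u.\tag{B.3}$$
The first term is the value of a continuous martingale which ends at $Y_1$. The second has the form of an endogenous noise.

*Step 3: the continuous model.* Use the filtration in which $(t_j)$ is known at time zero and which is otherwise generated by
$$W_t+\sqrt h\sum_j\theta_j\Big(\frac{(t-t_j)_+}h\wedge1\Big).$$
Let $\widetilde W$ have the increments of $W$ outside the lulls, and those of $\sqrt h\,I^j_{(t-t_j)/h}$ in the $j$th lull. Given $(t_j)$, the processes $Y^j$ and the increments of $W$ outside the lulls are independent. Hence $\widetilde W$ is a Brownian motion in this filtration.

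Define
$$\widetilde Z=\int\tilde\sigma\,d\widetilde W,\qquad\widetilde{\underline X}=n^{-1/2}\int\tilde\gamma\,d\widetilde W,\qquad\zeta=0 .$$
Outside the lulls, set $\tilde\sigma=1$ and $\tilde\gamma=m-1$. At time $t_j+uh$ with $u\in(u_{i-1},u_i]$, set
$$\tilde\sigma=1+(1-u)(V^j_u\wedge1),\qquad\tilde\gamma=(m-i)\{1-(u-u_{i-1})(V_u^j\wedge1)\}.$$
We have $1\le\tilde\sigma\le2$ and $0\le\tilde\gamma\le\sqrt n$, so this model also belongs to $\mathcal P_n$. If $m=1$, then $\gamma=\tilde\gamma=0$.

At most $n$ lulls start before time $1$. Let
$$\Omega_n=\Big\{\sup_uV_u^j\le1\text{ for all }j\le n\Big\}.$$
On $\Omega_n$, (B.2) shows that $\widetilde Z=Z$ at all times in $[0,1]$ which are not interior to a lull. Together with (B.3), this shows that the two models give the same data on $\Omega_n$.

In case (i), $V\le1$ always. In case (ii), Bayes' formula gives
$$V_u\le z^2\frac p{1-p}e^{z|Y_u|}.$$
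Outside an event of probability at most $2n^{-9/2}$, we have $\sup_u|Y_u|\le z+3\sqrt{\log n}$. Then $e^{z|Y_u|}\le n^{\varepsilon/2}$, so $\sup_uV_u\le1$ for large $n$. In both cases $P(\Omega_n)\to1$.

*Step 4: the two targets.* The variables
$$\chi_j=\int_0^1\{1+(1-u)(V^j_u\wedge1)\}^2du-1$$
are i.i.d. with values in $[0,3]$. If $V\wedge1$ is replaced by $V$, (B.2) shows that their mean becomes $EY_1^2-1=pz^2$.

This replacement changes nothing in case (i). In case (ii) it changes the mean by at most $2(1+z^2)^2n^{-9/2}$, which is $o(p)$ because $p\ge h\ge1/n$. Hence $E\chi_j\ge pz^2/2$ for large $n$.

Since $\operatorname{Var}\chi_j\le3E\chi_j$ and $Np\to\infty$, Chebyshev's inequality gives $\sum_{j\le N}\chi_j\ge Npz^2/4$ with probability tending to one. We have $\tilde\sigma\ge1$, and $N\ge\Lambda/5$ for large $n$. By Lemma B.1, with probability tending to one,
$$\int_0^1\tilde\sigma_t^2\,dt-1\ge h\sum_{j\le N}\chi_j\ge\frac{\Lambda pa^2}{20}=\frac{a^{2-\beta}}{20}.\qquad∎$$

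### B.3 Completion of the proofs

When the data coincide, an estimator takes the same value in both models. Its two errors then add up to at least the difference of the targets. So every class containing both models of Proposition B.1 has minimax risk at least of order $a^{2-\beta}$.

For Theorem 3.1 take $\delta=n^{-1/2}$, and for Theorem 4.1 take $\delta=n^{-1}$. Put $m=\lceil n\delta\rceil$, so that $\delta d\le h\le2\delta d$. Since $z\ge1$, we have $p\le h^{1-\beta/2}d^q$. Let
$$d_*=\delta^{-(2-\beta)/(2+2q-\beta)},\qquad\text{so that}\qquad(\delta d_*)^{1-\beta/2}d_*^q=1 .$$

If $d_*\le n^{1-\xi}$, take $d=\lfloor d_*/2\rfloor$ and $z=1$. Case (i) applies, and
$$a^2\asymp\delta d_*=\delta^{2q/(2+2q-\beta)}.$$

Otherwise $d_*/n^{1-\xi}$ is a positive power of $n$. Take $d=\lfloor n^{1-\xi}\rfloor$. Then $h^{1-\beta/2}d^q\le n^{-\varepsilon}$ for some $\varepsilon>0$. Case (ii) applies, and
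$$a^2\asymp\delta n^{1-\xi}\log n .$$
This proves the lower bounds in Theorems 3.1 and 4.1.

For Theorem 3.2, take $m=\lceil\sqrt n\rceil$ and $d=1$. The sampling times are then the deterministic points $i/n$, so [P] holds. Case (ii) applies with $a^2\asymp n^{-1/2}\log n$.

For Proposition 4.1, use the same models as for Theorem 3.1. The continuous model has no co-jumps. In the jump model, on $\{t_N+h\le1\}$, their sum is at least $a^2\#\{j\le N:\theta_j\ne0\}$. This count is binomial with mean $Np\asymp a^{-\beta}\to\infty$, so the same argument applies. ∎

## C Proof of Theorem 3.3(ii)

Here the noise cannot be used to convert a jump into a drift. We instead match moments, using the Hermite expansion familiar from nonsmooth functional estimation; see [2]. As before, we may assume $\beta>0$.

*Step 1: the models.* Use the sampling times of Section B.1 with $d=\lfloor n^{1-\xi}\rfloor$ and $m=\lfloor\Delta^{-1/2}\rfloor$. Then
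$$h\asymp n^{-\xi/2},\qquad mh\le1,\qquad h^2\le\Delta,\qquad\Lambda\asymp n^{\xi/2-q(1-\xi)}.$$
Condition (3.1) says that $h^{-3\beta/2}\lesssim\Lambda^2$. In particular $\Lambda\to\infty$. Put
$$z=n^{-\varepsilon/3},\qquad a=z\sqrt h,\qquad p=zh^{-\beta/2}/\Lambda,\qquad\ell=pa^2 .$$
Then $\Lambda p^3\lesssim z^3\to0$, and so $p\to0$.

Fix an integer $K\ge2$ with $z^{4K}\le1/n$. By the Vandermonde determinant, there are real numbers $c_1,\dots,c_K$ with
$$\sum_ic_ii^2=1,\qquad\sum_ic_ii^{2k}=0\quad(2\le k\le K).$$
Let $c_i^\pm$ be the positive and negative parts of $c_i$. Let $\theta^\pm$ be symmetric variables with $P(|\theta^\pm|=ia)=pc_i^\pm$ and the remaining mass at zero.

Using these as marks, define
$$Z^+_t=W_t+\sum_j\theta_j^+1_{\{T_j\le t\}},$$
$$Z^-_t=W_t+\sum_j\theta^-_j1_{\{T_j\le t\}}+\sum_j\int_0^t1_{(t_j+\Delta,\,t_j+\Delta+\ell]}(s)\,dW'_s,$$
where $W'$ is another independent Brownian motion. In both models $\underline X=0$, and the noise is i.i.d. standard normal.

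The last integrand is predictable, and $\Delta+\ell<h$ for large $n$. Also $\Lambda E|\theta^\pm|^\beta\lesssim z^{1+\beta}\to0$. So both models belong to $\mathcal P_n^{\rm ex}$. In the first, $\mathrm{IC}=1$. In the second, $\mathrm{IC}\ge1+N\ell$ with probability tending to one, where
$$N\ell\asymp z^3h^{1-\beta/2}\asymp n^{-\varepsilon}(n^{-\xi/2})^{1-\beta/2}.$$
It remains to show that the Hellinger distance $H$ between the two laws of the data tends to zero.

*Step 2: reduction to one lull.* For each lull, form the vector in $\mathbb R^m$ consisting of its first $m-1$ observations and $Z_{t_j+h}$, with $Z_{t_j}$ subtracted from every entry. These vectors are i.i.d. The data are a function of these vectors, of $(t_j)$, of the increments of $W$ outside the lulls, and of the remaining noise variables. The last three ingredients are independent of the vectors and have the same law in both models.

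Let $\mathbf 1=(1,\dots,1)^\top$. The two laws $P^+$ and $P^-$ of a vector are those of
$$\mathbf g+\theta^+\mathbf 1\qquad\text{and}\qquad\mathbf g+\theta^-\mathbf 1+\mathbf g'.$$
Here all terms are independent, and $\mathbf g,\mathbf g'$ are centered normal with covariance matrices
$$\Sigma=\big(\Delta(i\wedge i')\big)_{i,i'}+\operatorname{diag}(1,\dots,1,0),\qquad\Sigma'=\big(\ell\wedge\Delta\{(i\wedge i')-1\}\big)_{i,i'} .$$

The expected number of lulls starting before time $1$ is at most $\Lambda$. We condition on $(t_j)$ and use the subadditivity of $H^2$ for products. It then suffices to prove
$$\Lambda H^2(P^+,P^-)\to0.\tag{C.1}$$
We compare both laws with the law $P^\circ$ of $\mathbf g+(\theta^-+\sqrt\ell\,g_0)\mathbf 1$, where $g_0$ is an independent standard normal variable.

Let $\Pi=\operatorname{diag}(1,\dots,1,h)$. For $x\in\mathbb R^m$, the triangle inequality in $L^2$ gives
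$$\sqrt h\,|x_m|\le\Big\|\sum_{i\le m}x_iW_{i\Delta}\Big\|_{L^2}+\sqrt{mh}\Big(\sum_{i<m}x_i^2\Big)^{1/2}.$$
Hence $hx_m^2\le2x^\top\Sigma x$. It follows that
$$\Pi\preceq3\Sigma,\qquad\kappa^2:=\mathbf 1^\top\Sigma^{-1}\mathbf 1\le6/h.\tag{C.2}$$

*Step 3: comparison of $P^\circ$ and $P^-$.* Simultaneous diagonalization gives the standard bound
$$H^2\big(N(0,\Sigma_1),N(0,\Sigma_1+\Xi)\big)\lesssim\|\Sigma_1^{-1/2}\Xi\Sigma_1^{-1/2}\|^2_{\rm HS},$$
with an absolute constant. We apply it with $\Sigma_1=\Sigma+\Sigma'$ and $\Xi=\ell\mathbf 1\mathbf 1^\top-\Sigma'$.

The entries of $\Xi$ lie in $[0,\ell]$. They vanish unless $i\wedge i'<1+\ell/\Delta$, and $1+\ell/\Delta<m$. Adding the independent vector $\theta^-\mathbf 1$ cannot increase $H$. By (C.2) and $\ell\le ph$,
$$H^2(P^\circ,P^-)\lesssim\|\Pi^{-1/2}\Xi\Pi^{-1/2}\|_{\rm HS}^2\lesssim\ell^2\Big(1+\frac\ell\Delta\Big)\Big(m+\frac1h\Big)\lesssim p^2h+p^3.\tag{C.3}$$

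*Step 4: comparison of $P^\circ$ and $P^+$.* Under $N(0,\Sigma)$, the statistic $x=\kappa^{-1}\mathbf 1^\top\Sigma^{-1}\mathbf y$ is standard normal. The density of $\mathbf g+\theta\mathbf 1$ with respect to this law is
$$E\,e^{\kappa\theta x-\kappa^2\theta^2/2}=\sum_{k\ge0}\frac{\kappa^kE\theta^k}{k!}\mathrm{He}_k(x),$$
where the Hermite polynomials $\mathrm{He}_k$ are orthogonal with squared norms $k!$. The density of $P^+$ is at least $P(\theta^+=0)\ge1/2$. Bounding $H^2$ by the chi-square divergence, we get
$$H^2(P^\circ,P^+)\le2\sum_{k\ge1}\frac{\kappa^{2k}\mu_k^2}{k!},\qquad\mu_k=E(\theta^+)^k-E(\theta^-+\sqrt\ell\,g_0)^k .$$

By symmetry, $\mu_k=0$ for odd $k$. Also $\mu_2=pa^2-\ell=0$. Let $k\ge4$ be even. The $k$th moments of $\theta^+$ and $\theta^-$ agree if $k\le2K$. In the binomial expansion of $E(\theta^-+\sqrt\ell\,g_0)^k$, every nonzero term involving $g_0$ contains at least two factors $p$. Therefore, uniformly in $k$,
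$$|\mu_k|\lesssim p(Ka)^k1_{\{k>2K\}}+p^2a^kE(K+|g_0|)^k .$$
We have $E(K+|g_0|)^k\le C^k\sqrt{k!}$ for a constant $C$ depending only on $K$. By (C.2), $\kappa a\le\sqrt6\,z\to0$. The series thus converges for large $n$, and
$$H^2(P^\circ,P^+)\lesssim p^2z^{4K}+p^4\le p^2/n+p^4.\tag{C.4}$$

Since $\Lambda h\le1$ and $\Lambda\le n$, (C.3) and (C.4) give $\Lambda H^2(P^+,P^-)\lesssim p^2+\Lambda p^3\to0$. This is (C.1).

For any estimator $T$, the event $\{T\ge1+N\ell/2\}$ therefore has asymptotically the same probability in the two models. In one of them, the error is at least $N\ell/2$ with probability at least $1/2-o(1)$. ∎

## References

[1] Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2011). Multivariate realised kernels: consistent positive semi-definite estimators of the covariation of equity prices with noise and non-synchronous trading. *J. Econometrics* 162, 149–169.

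[2] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

[3] Christensen, K., Kinnebrock, S. and Podolskij, M. (2010). Pre-averaging estimators of the ex-post covariance matrix in noisy diffusion models with non-synchronous data. *J. Econometrics* 159, 116–133.

[4] Christensen, K., Oomen, R. C. A. and Podolskij, M. (2014). Fact or friction: jumps at ultra high frequency. *J. Financial Economics* 114, 576–599.

[5] Clinet, S. and Potiron, Y. (2017). Estimation for high-frequency data under parametric market microstructure noise. arXiv:1712.01479.

[6] Fujisaki, M., Kallianpur, G. and Kunita, H. (1972). Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.* 9, 19–40.

[7] Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* 5, 225–242.

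[8] Hayashi, T. and Yoshida, N. (2005). On covariance estimation of non-synchronously observed diffusion processes. *Bernoulli* 11, 359–379.

[9] Hayashi, T. and Yoshida, N. (2011). Nonsynchronous covariation process and limit theorems. *Stochastic Process. Appl.* 121, 2416–2454.

[10] Jacod, J. and Reiß, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* 42, 1131–1144.

[11] Koike, Y. (2013). Estimation of integrated covariances in the simultaneous presence of nonsynchronicity, microstructure noise and jumps. arXiv:1302.5202. Theorem and condition numbers refer to this version.

[12] Koike, Y. (2013). Central limit theorems for pre-averaging covariance estimators under endogenous sampling times. arXiv:1305.1229.

[13] Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

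[14] Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scand. J. Statist.* 36, 270–296.

[15] Mykland, P. A., Zhang, L. and Chen, D. (2019). The algebra of two scales estimation, and the S-TSRV: high frequency estimation that is robust to sampling times. *J. Econometrics* 208, 101–119.

[16] Papagiannouli, K. (2019). Minimax rates for the covariance estimation of multi-dimensional Lévy processes with high-frequency data. arXiv:1903.06585.

[17] Vetter, M. and Zwingmann, T. (2016). A note on central limit theorems for quadratic variation in case of endogenous observation times. arXiv:1605.07056.

[18] Zhou, B. (1996). High-frequency data and volatility in foreign-exchange rates. *J. Bus. Econom. Statist.* 14, 45–52.
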